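# The Price of Cointegration without Unit Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duffy and Simons (2023) showed that long-run equilibrium relationships remain identified without unit roots, as the directions in which the impulse responses of a finite-order VAR decay fastest. We determine how precisely these relationships can be learned when the transitory responses are known only to lie under a given envelope. For any number of dominant roots, anywhere in the closed unit disc and with any Jordan structure, the answer is given by one explicit norm. Errors that are small in this norm escape every procedure, even if the roots are known. Errors that are large in it are excluded by a confidence set that is valid in finite samples and uses no information about the roots. With a geometric envelope and a dominant root $\lambda$, the parametric error is multiplied by $n^{\theta/2}$, where $\theta$ is the ratio of the transitory to the persistent half-life. The parametric rate thus survives if and only if $(1-|\lambda|)\log n$ is bounded. For mildly integrated series this factor gives the exact efficiency bound, which a simple instrumental variables estimator attains.

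## 1 Introduction

Much of the appeal of cointegration is that it separates long-run relationships from short-run dynamics. With exact unit roots, the cointegrating vectors can be estimated at rate $n$ whether or not those dynamics are parametrised. Elliott (1998) showed, however, that the usual inferences depend delicately on the roots being exactly one. Duffy and Simons (2023; hereafter DS) traced this difficulty to identification. They defined the *quasi-cointegrating space* (QCS) as the set of directions in which the impulse responses decay fastest, a definition that makes sense for fixed roots below unity. Their inferential theory covers a VAR of fixed order whose dominant roots are within $O(n^{-1})$ of unity.

This leaves open a question on which the usefulness of the definition turns. Relative decay is a property of the infinite horizon, to which a VAR of known order extrapolates from a few autocovariances. How much do the data say about the QCS when that extrapolation is unavailable, and the roots need not be close to one?

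We answer this question in a model that retains the persistent component of DS, but restricts the transitory responses only through a decay envelope (Section 2). The roots, the envelope and the sample size determine a norm $\mathcal N_n$ on errors in the quasi-cointegrating coefficients. Our main result is that the unit ball of this norm is, up to constants, the set of errors that the data cannot reveal. Theorem 3.1 gives the lower bound. It holds at every Gaussian model, and at a VAR it uses only other VARs with the same nonzero roots. Theorem 3.2 gives a confidence set and an estimator that attain the bound in all directions at once. They do so uniformly over stationary, mildly integrated, nearly integrated, seasonal and higher-order integrated systems, and mixtures of these.

In the leading case of geometric decay, the persistence of the series decides whether the short-run dynamics matter (Section 3.3). The optimal error exceeds the parametric one by the factor $n^{\theta/2}$, where
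$$
\theta=\frac{\text{half-life of the transitory envelope}}{\text{half-life of the persistent component}}.
$$
For a fixed root below unity, $n$ observations are therefore worth only $n^{1-\theta}$. The transition occurs at distance $1/\log n$ from unity, far outside the local-to-unity region. Beyond it, any confidence set with parametric precision in a low-order VAR has worst-case coverage tending to zero. For a mildly integrated root we also obtain the exact constant (Section 3.4). All proofs are in the appendices.

*Notation.* $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ the Frobenius norm. Inequalities between symmetric matrices are in the semidefinite order. We write $a\asymp b$ if $a/b$ is bounded away from zero and infinity, and $\rightsquigarrow$ for weak convergence.

## 2 Quasi-cointegration without a finite-order VAR

### 2.1 Model and assumptions

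We observe $p$-dimensional vectors $y_1,\dots,y_n$ generated by
$$
y_t=\mu_0+\mu_1t+x_t,\qquad x_t=\sum_{j=0}^{t-1}\Psi_j\varepsilon_{t-j},\qquad \Psi_j=R\Lambda^jL^{\mathsf T}+\Gamma_j. \tag{2.1}
$$
Here $\Lambda$ is $q\times q$, $L$ is $p\times q$, and $1\le q<p$. With $r=p-q$, we adopt the normalisation of DS,
$$
R=\begin{bmatrix}A\\ I_q\end{bmatrix},\qquad \beta(A)^{\mathsf T}=[\,I_r\ \ {-A}\,],\qquad \mathrm{QCS}=\operatorname{sp}\beta(A).
$$
Thus $x_t=Rz_t+v_t$, where
$$
z_t=\Lambda z_{t-1}+L^{\mathsf T}\varepsilon_t,\qquad v_t=\sum_{j<t}\Gamma_j\varepsilon_{t-j},
$$
and $x_t,z_t,v_t,\varepsilon_t$ are zero for $t\le0$. The parameter of interest is $A$. The transitory responses $\Gamma_j$ are restricted through a known sequence $\tau$.

**Assumption ENV.** $\{\tau_h\}_{h\ge0}$ is positive and nonincreasing, with $\tau_0=1$, and:

- **ENV1** $\tau_{i+j}\ge\tau_i\tau_j$ for all $i,j\ge0$;
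- **ENV2** $\omega:=1+\sum_{i\ge0}2^{i/2}\tau_{2^i}<\infty$.

Examples are $\tau_h=\rho^h$ with $\rho\in(0,1)$, and $\tau_h=(1+h)^{-\kappa}$ with $\kappa>1/2$. We maintain ENV throughout. Write $\Psi(w)=\sum_j\Psi_jw^j$, and similarly $\Gamma(w)$.

**Assumption DGP.** For a given $K<\infty$:

- **DGP1** $\{\varepsilon_t\}_{t\ge1}$ is i.i.d. with mean zero, variance $I_p$ and $\mathbb E\|\varepsilon_t\|^4\le K$;
- **DGP2** the eigenvalues of $\Lambda$ lie in the closed unit disc, each of $\|A\|,\|\Lambda\|,\|L\|$ is at most $K$, and $L^{\mathsf T}L\ge K^{-2}I_q$;
- **DGP3** $\sum_{j\ge h}\|\Gamma_j\|_F^2\le K^2\tau_h^2$ for all $h\ge0$;
- **DGP4** $\Phi(w):=\Psi(w)^{-1}$ exists and has norm at most $K$, for all complex $|w|<1$.

A *model* $P$ specifies all the parameters in (2.1) and the law of $\varepsilon_t$. Let $\mathscr P(K)$ be the set of models satisfying DGP. Distinct models may generate the same distribution, so identification is not assumed.

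DGP3 bounds the extent to which $v_t$ can be forecast $h$ periods ahead, and DGP4 says that $x_t$ has a VAR($\infty$) representation. We call $P$ a VAR($k$) if $\Phi$ is a polynomial of degree at most $k$.

**Example 2.1.** Take any VAR satisfying Assumptions DGP and QC of DS and their normalisation, with finite fourth moments. By their Lemma A.1 its impulse responses have the form (2.1), with $\Lambda$ carrying the $q$ dominant roots. Let $\rho<1$ exceed the moduli of the other roots, and set $\tau_h=\rho^h$. Then the VAR belongs to $\mathscr P(K)$ for some $K$, and our QCS is theirs. The class $\mathscr P(K)$ also contains VARs of arbitrarily high order and VARMA processes.

### 2.2 Which errors can the data reveal?

If $A$ is misstated by $\Delta$, the supposed equilibrium error acquires the term $-\Delta z_t$, whose responses are $-\Delta\Lambda^jL^{\mathsf T}$. This term can pass for a transitory one as long as it fits under the envelope. It need do so only up to the horizon
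$$
H=H_n:=\min\{h:\tau_h\le n^{-1/2}\},
$$
since what remains after that is too small to be seen in $n$ observations. We therefore define, for any matrix $\Delta$ with $q$ columns, the norm
$$
\mathcal N_n(\Delta):=\max_{0\le h\le H}\ \frac1{\tau_h}\Bigg(\sum_{j=h}^{h+n-1}\|\Delta\Lambda^j\|_F^2\Bigg)^{1/2}. \tag{2.2}
$$
It depends on the model only through $\Lambda$. Since $H=o(n)$ (Lemma A.1), we henceforth take $n$ large enough that $1\le H\le n/4$.

### 2.3 Connections to the literature

Existing treatments of Elliott's problem restrict either the dynamics or the roots. Franchi and Johansen (2017) and DS use finite-order VARs with roots local to unity. Holberg and Ditlevsen (2023) obtain uniform inference in a VAR(1), excluding seasonal unit roots and higher-order integration. Magdalinos and Petrova (2025) allow an arbitrary root in a scalar autoregression. Phillips and Magdalinos (2009) and Hwang and Valdés (2023) permit nonparametric short-run dynamics, but require the roots to converge to unity. We know of no earlier minimax theory for the QCS, and of no valid confidence set for it that allows both fixed roots and nonparametric dynamics.

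Like Wright (2000) and Müller and Watson (2013), we follow Anderson and Rubin (1949) in inverting a test on the hypothesised equilibrium error. Our test concerns its predictability in local projections (Jordà, 2005). Ranking linear combinations by predictability goes back to Box and Tiao (1977). Distant lags are familiar instruments when errors are moving averages of known order (Hansen and Singleton, 1996; Vahid and Engle, 1997).

Sims (1972) and Faust and Leeper (1997) showed that long-run inference needs some restriction on distant lags. We quantify what a given restriction buys. In this we follow the modulus-of-continuity approach of Donoho (1994), Low (1997) and Armstrong and Kolesár (2018). Montiel Olea, Plagborg-Møller, Qian and Wolf (2024) study bias-aware inference on fixed-horizon responses in stationary VARs. Exponents that are ratios of logarithms, as $\theta$ is, also arise in the extrapolation of analytic functions (Demanet and Townsend, 2019).

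## 3 Estimation and inference

### 3.1 A lower bound

**Theorem 3.1.** *Let $P\in\mathscr P(K_0)$ be Gaussian, let $\Delta\in\mathbb R^{r\times q}$, and put $\nu=\mathcal N_n(\Delta)$. There is a Gaussian model $P_\Delta\in\mathscr P((1+2\nu)K_0)$ such that:*

(i) *$P_\Delta$ has coefficient matrix $A+\Delta$, and the same $\Lambda$ and $L$ as $P$;*

(ii) *the total variation distance between the laws of $(y_1,\dots,y_n)$ under $P$ and $P_\Delta$ is at most $K_0^2\nu$; and*

(iii) *if $P$ is a VAR($k$), then $P_\Delta$ is a VAR($k+H$) with the same nonzero characteristic roots and the same innovation variance.*

Suppose that $K>K_0$, and that a set $\mathcal C$ has coverage at least $1-\alpha$ over $\mathscr P(K)$. Then whenever $(1+2\nu)K_0\le K$,
$$
P\{A+\Delta\in\mathcal C\}\ge1-\alpha-K_0^2\,\mathcal N_n(\Delta). \tag{3.1}
$$
Likewise, in any norm, every estimator errs by at least half the length of $\Delta$ with probability at least $(1-K_0^2\nu)/2$, under one of the two models.

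Knowledge of $\Lambda$ does not relax these bounds. Nor does it help that the data happen to come from a low-order VAR, since $P$ may be such a model.

### 3.2 Confidence sets that attain the bound

We retain a vector $b$ if $b^{\mathsf T}y_t$ is no more predictable than the envelope allows. Predictability is examined at the horizons
$$
h_i:=\min\{h:\tau_h\le2^in^{-1/2}\},\qquad 0\le i\le\lceil\log_2\sqrt n\,\rceil,
$$
which run from $h_0=H$ down to zero.

For each $\ell\ge1$, let $\xi_t=(1,t,y_t^{\mathsf T},\dots,y_{t-\ell+1}^{\mathsf T})^{\mathsf T}$. With $n_1=\lfloor n/4\rfloor$, define
$$
\mathcal T_0=\{\ell,\dots,n_1\},\qquad \mathcal T_1=\{n_1+1,\dots,n-H\},\qquad G_s=\sum_{t\in\mathcal T_s}\xi_t\xi_t^{\mathsf T}\quad(s=0,1).
$$
Call $\ell$ *admissible* if $G_0$ is nonsingular, and in that case put $d_\ell=\log\det(I+G_0^{-1}G_1)$. For a scalar series $u$, define the seminorm
$$
|u|_\ell:=\min_{\pi\in\mathbb R^2}\Big\|(G_0+G_1)^{-1/2}\sum_{t\in\mathcal T_1}\xi_t(u_t-\pi_0-\pi_1t)\Big\|.
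$$
Its square is a regularised explained sum of squares, from regressing $u_t$ on $\xi_t$ net of trend. The critical values are
$$
\mathrm{cv}_{i\ell}(\alpha):=K\Big\{\sqrt n\,\tau_{h_i}+\omega\,(2+\sqrt K+2d_\ell)\,2^{(i+\ell)/2}\alpha^{-1/2}\Big\}.
$$
The first term allows for transitory predictability, and the second for sampling error. Writing $y_{\cdot+h}$ for the series $t\mapsto y_{t+h}$, our statistic is
$$
\mathcal S_n(b):=\max_{i,\ \ell\text{ admissible}}\frac{|b^{\mathsf T}y_{\cdot+h_i}|_\ell}{\mathrm{cv}_{i\ell}(\alpha)},
$$
with an empty maximum equal to zero.

Let $\mathcal C_n$ be the set of $A'$ with $\|A'\|\le K$ such that $\mathcal S_n(b)\le\|b\|$ for every column $b$ of $\beta(A')$. Let $\hat A_n$ minimise, over $\|A'\|\le K$, the largest value of $\mathcal S_n$ at these columns. This is a convex problem.

**Theorem 3.2.** *Let $\alpha\in(0,1)$.*

(i) *For every $P\in\mathscr P(K)$,*
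$$
P\{\mathcal S_n(b)\le\|b\|\text{ for all }b\in\mathrm{QCS}\}\ge1-\alpha .
$$
*In particular, $P\{A\in\mathcal C_n\}\ge1-\alpha$.*

(ii) *For each $\eta\in(0,1)$ there are $C$ and $n_0$, depending only on $(\eta,\alpha,K,\tau,p)$, with the following property. For all $n\ge n_0$ and $P\in\mathscr P(K)$, with probability at least $1-\eta$,*
$$
\mathcal N_n(b^{\mathsf T}R)\le C\{\|b\|+\mathcal S_n(b)\}\quad\text{for all }b\in\mathbb R^p, \tag{3.2}
$$
*and*
$$
\sup_{A'\in\mathcal C_n}\mathcal N_n(A'-A)\le C,\qquad \mathcal N_n(\hat A_n-A)\le C. \tag{3.3}
$$

By (3.1), every valid confidence set is likely to contain any given point of a small $\mathcal N_n$-ball around $A$. By (3.3), ours is likely to lie within a larger one. The norm (2.2) therefore gives the minimax rate for every linear functional of $A$.

The statistic $\mathcal S_n$ uses neither $\Lambda$ nor $q$. Moreover, the proof of (i) does not use the law of motion of $z_t$. Coverage is retained if $z_t$ is any function of current and past shocks, including a fractional, explosive or nonlinear one. The critical values come from Chebyshev's inequality and are conservative, so the optimality here concerns rates and not constants.

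### 3.3 Rates of convergence

When $q=1$ and $\Lambda=\lambda$, we have $\mathcal N_n(\Delta)=\|\Delta\|/r_n(\lambda)$, where the minimax rate is
$$
r_n(\lambda):=\Big(\sum_{j<n}|\lambda|^{2j}\Big)^{-1/2}\min_{h\le H}\frac{\tau_h}{|\lambda|^{h}}.
$$
We compare it with the familiar rate for an autoregression of known order (e.g. Phillips and Magdalinos, 2007),
$$
\sigma_n(\lambda):=\sqrt{(1-|\lambda|)/n}+1/n .
$$

**Corollary 3.1.**

(i) *If $\tau_h=\rho^h$, then uniformly over $\rho\le|\lambda|\le1$,*
$$
r_n(\lambda)\asymp\sigma_n(\lambda)\,n^{\theta/2},\qquad\theta:=\frac{\log|\lambda|}{\log\rho}.
$$

(ii) *If $\tau_h=(1+h)^{-\kappa}$, then uniformly over $1/2\le|\lambda|\le1$,*
$$
r_n(\lambda)\asymp\sigma_n(\lambda)\{1+\sqrt n\,(1-|\lambda|)^\kappa\}.
$$

(iii) *If $\Lambda$ is normal, with eigenvalues $\lambda_s$ and orthonormal (possibly complex) eigenvectors $e_s$, then $\mathcal N_n(\Delta)\asymp\max_s\|\Delta e_s\|/r_n(\lambda_s)$.*

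At a unit root the rate is $1/n$, whatever the envelope. At a fixed root $\lambda\in(\rho,1)$, part (i) gives $n^{-(1-\theta)/2}$. The identification in DS is thus no artefact of a finite lag order, but the parametric rate is. By (iii), each direction pays its own price.

Non-normal matrices are handled directly by (2.2). For the $I(2)$ block $\Lambda=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, it gives $\mathcal N_n((\delta_1,\delta_2))\asymp n^2|\delta_1|+n|\delta_2|$.

Under a polynomial envelope, $r_n(\lambda)$ does not vanish for fixed $|\lambda|<1$. This quantifies the observation of DS that weak dependence alone does not identify $A$. If $1-\lambda=n^{-\gamma}$, the parametric rate is attainable exactly when $\gamma\ge1/(2\kappa)$.

Every $\kappa>3/2$ implies a bound on $\sum_jj\|\Gamma_j\|$. Hence for $\gamma<1/3$ no method attains the parametric rate uniformly under such a bound. The same exponent limits the range of the IVX theory of Phillips and Magdalinos (2009).

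Our next result concerns procedures that let the data choose a short lag length.

**Corollary 3.2.** *Let $\tau_h=\rho^h$, $q=1$ and $K>K_0$. Let $P_n\in\mathscr P(K_0)$ be Gaussian VAR($k$) models with $\lambda_n\in[\rho,1]$ and $(1-\lambda_n)\log n\to\infty$. Suppose that a sequence of confidence sets lies within $O_p(\sigma_n(\lambda_n))$ of $A$ under $P_n$. Then its coverage tends to zero along a sequence of VARs in $\mathscr P(K)$ of order $k+O(\log n)$, having the same nonzero roots as $P_n$.*

This does not conflict with the results of DS, in which the order is fixed and $(1-\lambda_n)\log n\to0$.

### 3.4 The exact efficiency bound

The transition at $1-\lambda\asymp1/\log n$ lies in the mildly integrated region. Throughout that region we can replace orders of magnitude by constants.

**Assumption MI.** $q=1$, $\tau_h=\rho^h$, and the models $P_n\in\mathscr P(K_0)$ have roots $\lambda_n\to1$ with $n(1-\lambda_n)\to\infty$.

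Let $a$ be the first element of $A$, and $b$ the first column of $\beta(A)$. Let $\varpi^2=\|b^{\mathsf T}\Gamma(1)\|^2$ be the long-run variance of the equilibrium error $b^{\mathsf T}x_t$. Suppressing the dependence of the parameters on $n$, set
$$
s_n^2:=\frac{\varpi^2(1-\lambda^2)}{\|L\|^2\,n^{1-\theta}}.
$$
Let $\bar y_{pt}$ be the residual from regressing the last series on $(1,t)$ over $t\le n-H$. Consider the estimator that uses its $H$th lag as an instrument,
$$
\hat a_n:=\frac{\sum_{t\le n-H}\bar y_{pt}\,y_{1,t+H}}{\sum_{t\le n-H}\bar y_{pt}\,y_{p,t+H}}.
$$

**Theorem 3.3.** *Suppose MI holds.*

(i) *Under $P_n$, $(\hat a_n-a)/s_n=Z_n+o_p(1)$, where $Z_n\rightsquigarrow\mathrm N[0,1]$.*

(ii) *Suppose also that $P_n$ is Gaussian, and let $K>K_0$. For each $u\in\mathbb R$ there are models $P_{n,u}$, with $P_{n,0}=P_n$, that lie in $\mathscr P(K)$ for large $n$ and have coefficient $a+us_n$. Under $P_n$,*
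$$
\log\frac{\mathrm dP_{n,u}}{\mathrm dP_n}=uZ_n-\frac{u^2}2+o_p(1),
$$
*and under $P_{n,u}$, $(\hat a_n-a-us_n)/s_n\rightsquigarrow\mathrm N[0,1]$.*

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Thm 3.11.5) now applies. For any bowl-shaped loss in the error scaled by $s_n$, no estimator has local asymptotic maximum risk below that of a standard normal variate. For bounded continuous losses, $\hat a_n$ attains this risk.

At $\theta=0$, $s_n^2$ is the least squares variance in the predictive regression that DS associate with the VAR. The whole cost of not knowing the short-run dynamics is therefore to replace $n$ by $n^{1-\theta}$ in that variance. As an illustration of this asymptotic formula, take $n=200$ quarters and half-lives of 8 and 32 quarters. Then $\theta=1/4$, and the standard error is multiplied by about $1.9$.

## 4 Conclusion

Long-run relationships can be learned without unit roots and without a parametric model for the short run. The attainable precision is described by the norm (2.2), for every configuration of nonexplosive roots, and one procedure attains it throughout. Under geometric decay, ignorance of the short-run dynamics costs nothing in rate within $O(1/\log n)$ of the unit circle, and a power of $n$ at any fixed distance from it.

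The envelope must be supplied by the researcher: by (3.1), a valid confidence set cannot shrink faster merely because the data appear to have simpler dynamics. Sharp constants outside Assumption MI, and the corresponding theory for the persistent structural shocks, remain open.

## 5 References

Anderson, T. W. and H. Rubin (1949): "Estimation of the parameters of a single equation in a complete system of stochastic equations," *Annals of Mathematical Statistics*, 20, 46–63.

Armstrong, T. B. and M. Kolesár (2018): "Optimal inference in a class of regression models," *Econometrica*, 86, 655–683.

Box, G. E. P. and G. C. Tiao (1977): "A canonical analysis of multiple time series," *Biometrika*, 64, 355–365.

Demanet, L. and A. Townsend (2019): "Stable extrapolation of analytic functions," *Foundations of Computational Mathematics*, 19, 297–331.

Donoho, D. L. (1994): "Statistical estimation and optimal recovery," *Annals of Statistics*, 22, 238–270.

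Duffy, J. A. and J. R. Simons (2023): "Cointegration without unit roots," arXiv:2002.08092 (first version 2020).

Elliott, G. (1998): "On the robustness of cointegration methods when regressors almost have unit roots," *Econometrica*, 66, 149–158.

Faust, J. and E. M. Leeper (1997): "When do long-run identifying restrictions give reliable results?" *Journal of Business & Economic Statistics*, 15, 345–353.

Franchi, M. and S. Johansen (2017): "Improved inference on cointegrating vectors in the presence of a near unit root using adjusted quantiles," *Econometrics*, 5, 25.

Hall, P. and C. C. Heyde (1980): *Martingale Limit Theory and Its Application*, Academic Press.

Hansen, L. P. and K. J. Singleton (1996): "Efficient estimation of linear asset-pricing models with moving average errors," *Journal of Business & Economic Statistics*, 14, 53–68.

Holberg, C. and S. Ditlevsen (2023): "Uniform inference for cointegrated vector autoregressive processes," arXiv:2306.03632.

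Hwang, J. and G. Valdés (2023): "Low frequency cointegrating regression with local to unity regressors and unknown form of serial dependence," working paper, University of Connecticut.

Jordà, Ò. (2005): "Estimation and inference of impulse responses by local projections," *American Economic Review*, 95, 161–182.

Lai, T. L. and C. Z. Wei (1982): "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Annals of Statistics*, 10, 154–166.

Low, M. G. (1997): "On nonparametric confidence intervals," *Annals of Statistics*, 25, 2547–2554.

Magdalinos, T. and K. Petrova (2025): "Uniform inference with general autoregressive processes," Federal Reserve Bank of New York Staff Report 1151.

Montiel Olea, J. L., M. Plagborg-Møller, E. Qian and C. K. Wolf (2024): "Double robustness of local projections and some unpleasant VARithmetic," arXiv:2405.09509.

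Müller, U. K. and M. W. Watson (2013): "Low-frequency robust cointegration testing," *Journal of Econometrics*, 174, 66–81.

Phillips, P. C. B. and T. Magdalinos (2007): "Limit theory for moderate deviations from a unit root," *Journal of Econometrics*, 136, 115–130.

Phillips, P. C. B. and T. Magdalinos (2009): "Econometric inference in the vicinity of unity," working paper.

Simchowitz, M., H. Mania, S. Tu, M. I. Jordan and B. Recht (2018): "Learning without mixing: towards a sharp analysis of linear system identification," *Conference on Learning Theory*.

Sims, C. A. (1972): "The role of approximate prior restrictions in distributed lag estimation," *Journal of the American Statistical Association*, 67, 169–175.

Vahid, F. and R. F. Engle (1997): "Codependent cycles," *Journal of Econometrics*, 80, 199–221.

van der Vaart, A. W. and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*, Springer.

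Wright, J. H. (2000): "Confidence sets for cointegrating coefficients based on stationarity tests," *Journal of Business & Economic Statistics*, 18, 211–222.

# Appendices

*Notation.* Partition $I_p=[E_1,E_2]$, where $E_2$ has $q$ columns. Let $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$, and let $\boldsymbol\varepsilon$ stack $\varepsilon_1,\dots,\varepsilon_n$. For a matrix power series $F(w)=\sum_jF_jw^j$, put $\|F\|_\infty=\sup_{|w|<1}\|F(w)\|$. Let $[F]_n$ be the lower triangular block Toeplitz matrix with blocks $F_{t-s}$, $1\le s\le t\le n$. We use the standard facts
$$
[FF']_n=[F]_n[F']_n,\qquad\|[F]_n\|\le\|F\|_\infty,\qquad\|[F]_n\|_F^2=\sum_{j<n}(n-j)\|F_j\|_F^2 .
$$
Positive constants $c,C$ depend only on $(K,\tau,p)$ and on any other quantities fixed in the statement being proved. They never depend on $n$ or the model. Note that DGP1 forces $K\ge p^2\ge4$.

## A Representation theory

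DGP is maintained in this appendix and the next. Define
$$
\omega_m=\sum_{i\ge m}2^{i/2}\tau_{2^i},\qquad\Omega_k=\sum_{j<k}\Lambda^j(\Lambda^j)^{\mathsf T},\qquad\mathbf x_t=(x_t^{\mathsf T},\dots,x_{t-\ell+1}^{\mathsf T})^{\mathsf T}.
$$

**Lemma A.1.** (i) *Let $J\le\infty$, and suppose that $a_j\ge0$ satisfy $\sum_{h\le j<J}a_j^2\le\tau_h^2$ for all $h<J$. Then $\sum_{j<J}a_j\le\omega$ and $\sum_{2^m\le j<J}a_j\le\omega_m$.*

(ii) *$H=o(n)$, and $\tau_1n^{-1/2}<\tau_H\le n^{-1/2}$.*

The next result is what allows all configurations of roots to be treated together.

**Lemma A.2.** (i) *$\Omega_{2k}\le D_q\Omega_k$ for all $k\ge q$, where $D_q$ depends only on $q$.*

(ii) *Let $X_t=z_t$, or $X_t=\mathbf x_t$ for a fixed $\ell$. There are constants $k_0$ and $D$, uniform over $\mathscr P(K)$, such that $\operatorname{var}X_{k_0}>0$ and $\operatorname{var}X_{2k}\le D\operatorname{var}X_k$ for all $k\ge k_0$.*

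For $\delta\in\mathbb R^q$, let
$$
V_h(\delta)=\|\delta^{\mathsf T}\Lambda^h\Omega_n^{1/2}\|,\qquad M(\delta)=\sum_{j<H}\|\delta^{\mathsf T}\Lambda^j\|.
$$
Thus $\mathcal N_n(\delta^{\mathsf T})=\max_{h\le H}V_h(\delta)/\tau_h$, and $M$ is a norm.

**Lemma A.3.** *For $n\ge q$ and all $\delta$:*

(i) *$\mathcal N_n(\delta^{\mathsf T})\le C\max_i2^{-i}\sqrt n\,V_{h_i}(\delta)$; and*

(ii) *for each $m$, $M(\delta)\le C_m\|\delta\|+\omega_m\mathcal N_n(\delta^{\mathsf T})$.*

Finally, a bounded number of lags nearly recovers $z_t$. Let
$$
\Pi(w)=\begin{bmatrix}I_r&-A\\0&I_q-\Lambda w\end{bmatrix},\qquad W(w):=\Pi(w)\Psi(w)=\begin{bmatrix}\beta(A)^{\mathsf T}\Gamma(w)\\L^{\mathsf T}+(I_q-\Lambda w)E_2^{\mathsf T}\Gamma(w)\end{bmatrix}.
$$

**Lemma A.4.** (i) *$\Gamma$, $W$ and $W^{-1}$ are bounded and equicontinuous on the closed unit disc, uniformly over $\mathscr P(K)$. For $|w|<1$,*
$$
W(w)^{-1}=\Phi(w)\,[\,E_1,\ R(I_q-\Lambda w)^{-1}\,]. \tag{A.1}
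$$

(ii) *For each $\zeta>0$ there is an $\ell$, depending only on $(\zeta,K,\tau,p)$, such that every model admits a matrix $\Theta$ with $\sup_t\mathbb E\|\Theta\mathbf x_t-z_t\|^2\le\zeta$.*

*Proof of Lemma A.1.* (i) We have $a_0\le1$. By Cauchy–Schwarz, the terms with $2^i\le j<2^{i+1}$ sum to at most $2^{i/2}\tau_{2^i}$.

(ii) ENV2 and monotonicity give $\sqrt h\,\tau_h\to0$, whence $H=o(n)$. By ENV1, $\tau_H\ge\tau_1\tau_{H-1}>\tau_1n^{-1/2}$. ∎

*Proof of Lemma A.2.* (i) Fix $\delta$, let $m=\lfloor k/q\rfloor$, and put $a_s^2=\sum_{j<m}\|\delta^{\mathsf T}\Lambda^{ms+j}\|^2$. The eigenvalues of $\Lambda^m$ lie in the closed unit disc, so the coefficients of its characteristic polynomial have absolute sum at most $2^q$. The Cayley–Hamilton theorem and the triangle inequality give
$$
a_{s+q}\le2^q\max_{0\le i<q}a_{s+i}.
$$
Hence $a_s^2\le4^{qs}\max_{i<q}a_i^2\le4^{qs}\delta^{\mathsf T}\Omega_k\delta$. Since $2k\le4qm$,
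$$
\delta^{\mathsf T}\Omega_{2k}\delta\le\sum_{s<4q}a_s^2\le4q\,4^{4q^2}\,\delta^{\mathsf T}\Omega_k\delta .
$$

(ii) For $z_t$, use (i) and $K^{-2}\Omega_k\le\operatorname{var}z_k\le K^2\Omega_k$.

For $\mathbf x_t$, fix a unit vector $u$. The variance of $\mathbf x_k$ is nondecreasing in $k$, and $\|[\Psi]_\ell^{-1}\|\le K$. Thus $\operatorname{var}(u^{\mathsf T}\mathbf x_k)\ge K^{-2}$ for $k\ge\ell$.

Iterating the equation for $z_t$ shows that $u^{\mathsf T}\mathbf x_k$ equals $\tilde u^{\mathsf T}z_{k-\ell}$ plus a term of variance at most $C$, where $\tilde u$ does not depend on $k$. For $k\ge2\ell+q$ we have $2k-\ell\le4(k-\ell)$. Applying the result for $z_t$ twice,
$$
\operatorname{var}(u^{\mathsf T}\mathbf x_{2k})\le C\{1+\operatorname{var}(\tilde u^{\mathsf T}z_{k-\ell})\}\le C'\{1+\operatorname{var}(u^{\mathsf T}\mathbf x_k)\}\le D\operatorname{var}(u^{\mathsf T}\mathbf x_k).\qquad∎
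$$

*Proof of Lemma A.3.* (i) Given $h\le H$, take the smallest $i$ with $h_i\le h$. If $i\ge1$, then $h<h_{i-1}$, so $\tau_h>2^{i-1}n^{-1/2}$. If $i=0$, then $h=H$, so $\tau_h>\tau_1n^{-1/2}$. In both cases $\tau_h\ge c2^in^{-1/2}$. Also $[h,h+n)\subset[h_i,h_i+2n)$, so $V_h(\delta)^2\le D_qV_{h_i}(\delta)^2$ by Lemma A.2(i).

(ii) Bound the terms with $j<2^m$ by $K^j\|\delta\|$. For the others, apply Lemma A.1(i) with $J=H$ and $a_j=\|\delta^{\mathsf T}\Lambda^j\|/\mathcal N_n(\delta^{\mathsf T})$. ∎

*Proof of Lemma A.4.* (i) By Lemma A.1(i), $\|\Gamma\|_\infty\le K\omega$, and for every $m$,
$$
\|\Gamma(w)-\Gamma(w')\|\le2^mK\omega|w-w'|+2K\omega_m .
$$
This gives the claims for $\Gamma$ and $W$. Direct multiplication shows that $\Pi^{-1}=[E_1,R(I_q-\Lambda w)^{-1}]$, which gives (A.1). From $\Phi\Psi=I_p$,
$$
\Phi R(I_q-\Lambda w)^{-1}=(I_p-\Phi\Gamma)L(L^{\mathsf T}L)^{-1}.
$$
So $W^{-1}$ is bounded on the open disc, and by continuity of $W$ on the closed disc. Its equicontinuity follows from
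$$
W(w)^{-1}-W(w')^{-1}=W(w)^{-1}\{W(w')-W(w)\}W(w')^{-1}.
$$

(ii) By (i), $U=E_2^{\mathsf T}\Gamma W^{-1}$ is analytic, bounded and equicontinuous. Thus $\|U(s\,\cdot)-U\|_\infty\to0$ as $s\uparrow1$, uniformly over models. The $j$th Taylor coefficient of $U(s\,\cdot)$ has norm at most $Cs^j$. Truncating its series, we obtain a polynomial $Q$, of degree at most some $\ell-2$ that does not depend on the model, with $\|(U-Q)W\|_\infty^2\le\zeta/q$. Now
$$
(E_2^{\mathsf T}-Q\Pi)\Psi=(I_q-\Lambda w)^{-1}L^{\mathsf T}+(U-Q)W .
$$
The first term on the right generates $z_t$. Let $\Theta$ collect the coefficients of the polynomial $E_2^{\mathsf T}-Q\Pi$, and apply Parseval's identity to the second term. ∎

## B Finite-sample bounds

**Lemma B.1.** (i) *$\operatorname{var}(\boldsymbol\varepsilon^{\mathsf T}B\boldsymbol\varepsilon)\le K\|B\|_F^2$ for every nonrandom matrix $B$.*

(ii) *If $Y$ is a scalar affine function of $\boldsymbol\varepsilon$, then $\mathbb EY^4\le8K(\mathbb EY^2)^2$.*

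Part (i) of the next lemma rests on a recursion of Lai and Wei (1982). Starting that recursion at $G_0$ is what keeps logarithms out of our rates.

**Lemma B.2.** (i) *Fix $\ell$, $h\le H$ and nonrandom matrices $B_j$. Let $e_t=\sum_{j<h}B_j\varepsilon_{t+h-j}$ and*
$$
U=(1+d_\ell)^{-1}\Big\|(G_0+G_1)^{-1/2}\sum_{t\in\mathcal T_1}\xi_te_t^{\mathsf T}\Big\|_F,
$$
*with $U=0$ if $\ell$ is inadmissible. Then $(\mathbb EU^2)^{1/2}\le\sum_{j<h}\|B_j\|_F$.*

(ii) *With probability at least $1-\alpha$, $|b^{\mathsf T}v_{\cdot+h_i}|_\ell\le\|b\|\,\mathrm{cv}_{i\ell}(\alpha)$ for all $b\in\mathbb R^p$, all $i$ and all admissible $\ell$.*

The following adapts the block small-ball argument of Simchowitz et al. (2018).

**Lemma B.3.** *Let $X_t$ be as in Lemma A.2(ii), and let $\mathcal T\subset\{1,\dots,n\}$ consist of at least $n/5$ consecutive integers. For each $\eta\in(0,1)$ there are constants $c$ and $n_0$ such that for $n\ge n_0$, with probability at least $1-\eta$, for all $u$,*
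$$
cn\operatorname{var}(u^{\mathsf T}X_n)\le\min_\pi\sum_{t\in\mathcal T}(u^{\mathsf T}X_t-\pi_0-\pi_1t)^2\le\sum_{t\in\mathcal T}(u^{\mathsf T}X_t)^2\le\frac nc\operatorname{var}(u^{\mathsf T}X_n).
$$

**Lemma B.4.** *For each $\eta\in(0,1)$ there are $\ell$, $c$ and $n_0$, depending only on $(\eta,K,\tau,p)$, such that for $n\ge n_0$ the following holds with probability at least $1-\eta$: $\ell$ is admissible, $d_\ell\le1/c$, and*
$$
|u^{\mathsf T}z|_\ell\ge c\,(n\,u^{\mathsf T}\Omega_nu)^{1/2}\quad\text{for all }u\in\mathbb R^q .
$$

*Proof of Lemma B.1.* (i) We may take $B$ symmetric. The terms $\varepsilon_t^{\mathsf T}B_{tt}\varepsilon_t$ and $2\varepsilon_s^{\mathsf T}B_{st}\varepsilon_t$, $s<t$, are mutually uncorrelated. Their variances are at most $K\|B_{tt}\|^2$ and $4\|B_{st}\|_F^2$ respectively.

(ii) Write $Y=\mathbb EY+Y_0$. Expanding the fourth power of a sum of independent terms gives $\mathbb EY_0^4\le K(\mathbb EY_0^2)^2$. Now use $Y^4\le8\{(\mathbb EY)^4+Y_0^4\}$. ∎

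*Proof of Lemma B.2.* (i) By Minkowski's inequality it suffices to treat $e_t=B\varepsilon_{t+s}$, with $s\ge1$. Work on the $\mathcal F_{n_1}$-measurable event that $\ell$ is admissible. For $t\ge n_1$, with sums over $n_1<j\le t$, put
$$
J_t=G_0+\sum_j\xi_j\xi_j^{\mathsf T},\qquad D_t=\log\frac{\det J_t}{\det G_0},\qquad Q_t=\Big\|J_t^{-1/2}\sum_j\xi_je_j^{\mathsf T}\Big\|_F^2 .
$$
Every ingredient of $Q_t$ other than $e_t$ is $\mathcal F_{t+s-1}$-measurable. Also $J_t^{-1}\le J_{t-1}^{-1}$, and
$$
\xi_t^{\mathsf T}J_t^{-1}\xi_t=1-\frac{\det J_{t-1}}{\det J_t}\le D_t-D_{t-1}.
$$
Therefore
$$
\mathbb E\Big[\frac{Q_t}{(1+D_t)^2}\,\Big|\,\mathcal F_{t+s-1}\Big]\le\frac{Q_{t-1}}{(1+D_{t-1})^2}+\|B\|_F^2\,\frac{D_t-D_{t-1}}{(1+D_t)^2}.
$$
The final fractions sum to at most $\int_0^\infty(1+x)^{-2}\mathrm dx=1$. Taking expectations and summing over $\mathcal T_1$ gives $\mathbb EU^2\le\|B\|_F^2$.

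(ii) Fix $i$ and $\ell$, and let $h=h_i$ and $g=2^{(i+\ell)/2}\alpha^{-1/2}$. Write $v_{t+h}=e_t+f_t$, where $e_t$ is as in (i) with $B_j=\Gamma_j$. The stacked vector $\mathbf f$ of $f_1,\dots,f_n$ equals $[F]_n\boldsymbol\varepsilon$, for $F(w)=\sum_j\Gamma_{h+j}w^j$. Since $|\cdot|_\ell$ is dominated by the Euclidean norm,
$$
|b^{\mathsf T}v_{\cdot+h}|_\ell\le\|b\|\{(1+d_\ell)U+\|\mathbf f\|\}.
$$
By (i) and Lemma A.1(i), $P\{U>2K\omega g\}\le1/(4g^2)$.

Next, $\|[F]_n\|\le K\omega$ and $\mathbb E\|\mathbf f\|^2=\|[F]_n\|_F^2\le nK^2\tau_h^2$. Lemma B.1(i) gives $\operatorname{var}\|\mathbf f\|^2\le K^5\omega^2n\tau_h^2$. By Chebyshev's inequality,
$$
P\{\|\mathbf f\|>K(\sqrt n\,\tau_h+\omega\sqrt K\,g)\}\le\frac{K^5\omega^2n\tau_h^2}{(2K^{5/2}\sqrt n\,\tau_h\,\omega g)^2}=\frac1{4g^2}.
$$
Outside these two events the stated bound holds for this $(i,\ell)$. Finally, $\sum_{i\ge0,\,\ell\ge1}1/(2g^2)=\alpha$. ∎

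*Proof of Lemma B.3.* After a linear transformation we may assume $\operatorname{var}X_n=I_m$. Let $B^2=2m/\eta$. The event
$$
\mathcal E=\Big\{\sum_{t\in\mathcal T}\|X_t\|^2\le nB^2\Big\}
$$
has probability at least $1-\eta/2$, and gives the upper bound.

For an integer $J$ to be chosen, let $k=\lfloor n/(10J)\rfloor$. Then $\mathcal T$ contains $J$ disjoint blocks of length $2k$. For large $n$ we have $k\ge\max\{k_0,n/(20J)\}$. Lemma A.2(ii) then gives
$$
k\operatorname{var}X_k\ge2ns_J^2I_m,\qquad s_J^2:=D^{-\lceil\log_2(20J)\rceil}/(40J).
$$

Fix a unit vector $u$ and a nonrandom sequence $\phi_t$, and put $Y_t=u^{\mathsf T}X_t-\phi_t$. For a block $(t_0,t_0+2k]$, let $Z$ be the sum of $Y_t^2$ over its second half, and let $\mathbb E_0$ denote expectation given $\mathcal F_{t_0}$. Each of these $Y_t$ has conditional variance at least $\operatorname{var}(u^{\mathsf T}X_k)$, so $\mathbb E_0Z\ge2ns_J^2$. Lemma B.1(ii) and Minkowski's inequality give $\mathbb E_0Z^2\le8K(\mathbb E_0Z)^2$.

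By the Paley–Zygmund inequality, $Z>ns_J^2$ with conditional probability at least $1/(32K)$. Conditioning successively on the blocks,
$$
P\Big\{\sum_{t\in\mathcal T}Y_t^2\le ns_J^2\Big\}\le\Big(1-\frac1{32K}\Big)^J. \tag{B.1}
$$

Now let $\phi_t$ range over linear trends, and let $\sqrt n\,a\in\mathbb R^2$ be its coordinates in an orthonormal basis of such trends on $\mathcal T$. On $\mathcal E$, the minimising trend has $\|a\|\le B$, and the map
$$
(u,a)\mapsto\Big(n^{-1}\sum_{t\in\mathcal T}Y_t^2\Big)^{1/2}
$$
is $(B+1)$-Lipschitz. The set $\{\|u\|=1,\|a\|\le B\}$ has a net of mesh $s_J/(2B+2)$ whose cardinality is at most polynomial in $J$. Choose $J$ so that this cardinality times the right side of (B.1) is at most $\eta/2$. With probability at least $1-\eta$, the map is then at least $s_J/2$ on the whole set. ∎

*Proof of Lemma B.4.* Regard series as vectors indexed by $\mathcal T_1$. Let $\mathsf P_0$ and $\mathsf P_\xi$ project onto $(1,t)$ and $\xi_t$ respectively. By Lemma B.3 applied to $z_t$, with probability at least $1-\eta/4$,
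$$
\|(I-\mathsf P_0)u^{\mathsf T}z\|\ge c_1(n\,u^{\mathsf T}\Omega_nu)^{1/2}\quad\text{for all }u.
$$
Choose $\ell$ from Lemma A.4(ii), with $\zeta=\eta c_1^2/16$. The series $u^{\mathsf T}\Theta\mathbf x_t$ lies in the span of $\xi_t$. So by Markov's inequality, with probability at least $1-\eta/4$,
$$
\|(I-\mathsf P_\xi)u^{\mathsf T}z\|\le\tfrac12c_1\sqrt n\,\|u\|\quad\text{for all }u.
$$
Since $\Omega_n\ge I_q$, these two bounds give
$$
\|(\mathsf P_\xi-\mathsf P_0)u^{\mathsf T}z\|\ge\tfrac12c_1(n\,u^{\mathsf T}\Omega_nu)^{1/2}. \tag{B.2}
$$

For $t\ge\ell$, $\xi_t$ is a fixed invertible linear transformation of the vector stacking $1$, $t/n$ and $(\operatorname{var}\mathbf x_n)^{-1/2}\mathbf x_t$. Apply Lemma B.3 to $\mathbf x_t$ on $\mathcal T_0$ and on $\mathcal T_1$, each with $\eta/4$. In the transformed coordinates, $G_0/n$ and $G_1/n$ then have bounded norm. Their leading $2\times2$ blocks, and the Schur complements of those blocks, have determinants bounded away from zero. All their eigenvalues therefore lie in some interval $[c,C]$.

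It follows that $\ell$ is admissible and that $C^{-1}G_0\le G_1\le CG_0$, a relation that does not depend on the coordinates. Hence $d_\ell$ is bounded, and
$$
|u^{\mathsf T}z|_\ell\ge(1+C)^{-1/2}\|(\mathsf P_\xi-\mathsf P_0)u^{\mathsf T}z\|.
$$
Now use (B.2). ∎

## C Limiting experiments

MI is maintained in this appendix. The vector $b^{\mathsf T}\Gamma(1)$ is the first row of $W(1)$, so $\varpi\asymp1$ by Lemma A.4(i). Define
$$
m_n^2=\frac{n\|L\|^2}{1-\lambda^2},\qquad g=\frac{\Gamma(1)^{\mathsf T}b}{\varpi},\qquad Z_n=\frac1{m_n}\sum_{t\le n-H}z_t\,g^{\mathsf T}\varepsilon_{t+H}.
$$
Note that $\|g\|=1$, and that both $\sqrt n$ and $(1-\lambda)^{-1}$ are $o(m_n)$.

**Lemma C.1.** *$\lambda^Hm_ns_n/\varpi\to1$, $Hs_n\to0$, and $s_n/(1-\lambda)\to0$.*

**Lemma C.2.** *With sums taken over $t\le n-H$:*

(i) *$m_n^{-2}\sum\bar y_{pt}z_t\to_p1$, and $Z_n\rightsquigarrow\mathrm N[0,1]$;*

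(ii) *for any bounded nonrandom sequence $\phi=\phi_n\in\mathbb R^p$,*
$$
\sum\bar y_{pt}\,\phi^{\mathsf T}v_{t+H}=\sum z_t\,\phi^{\mathsf T}\Gamma(1)\varepsilon_{t+H}+o_p(m_n);
$$

(iii) *$\sum\bar y_{pt}(z_{t+H}-\lambda^Hz_t)=O_p(Hm_n)$.*

For $u\in\mathbb R$, define $\Delta\in\mathbb R^r$ and $\gamma\in\mathbb R$ by
$$
\begin{bmatrix}\Delta\\\gamma\end{bmatrix}=\frac{us_n}{\varpi}W(1)g,
$$
so that $\Delta_1=us_n$. Put $R'=R+E_1\Delta$ and $\lambda'=\lambda+\gamma$. Let $P_{n,u}$ agree with $P_n$, except that
$$
\Psi_j'=R'\lambda^H(\lambda')^{j-H}L^{\mathsf T}+\Gamma_j\qquad\text{for }j\ge H.
$$
We parametrise it as in (2.1) by $R'$, $\lambda'$ and $L'=(\lambda/\lambda')^HL$.

**Lemma C.3.** *Suppose that $P_n$ is Gaussian and $K>K_0$, and fix $u$.*

(i) *For large $n$, $P_{n,u}$ satisfies MI with $K$ in place of $K_0$, and its value of $s_n$ is $1+o(1)$ times that under $P_n$.*

(ii) *Under $P_n$, $\log(\mathrm dP_{n,u}/\mathrm dP_n)=uZ_n-u^2/2+o_p(1)$.*

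*Proof of Lemma C.1.* We have $\lambda^{-H}=\tau_H^{-\theta}$, which lies between $n^{\theta/2}$ and $n^{\theta/2}/\lambda$. This gives the first claim. The second holds because $\theta\to0$ and $H=O(\log n)$.

For the third, $s_n^2/(1-\lambda)^2\asymp n^\theta/\{n(1-\lambda)\}$. When $(1-\lambda)\log n\le1$, the numerator is bounded and the denominator diverges. Otherwise the ratio is at most $n^{\theta-1}\log n$. ∎

*Proof of Lemma C.2.* Let $\mathsf P_0$ project onto $(1,t)$ over $t\le n-H$, so that $\bar y_p=(I-\mathsf P_0)x_p$. A scalar linear process $\chi$ with coefficients $c_j$ has a variance matrix of norm at most $(\sum_j\|c_j\|)^2$. Hence
$$
\mathbb E\|\mathsf P_0\chi\|^2\le2\Big(\sum_j\|c_j\|\Big)^2. \tag{C.1}
$$
In particular, $\|\mathsf P_0x_p\|=O_p((1-\lambda)^{-1})=o_p(m_n)$.

(i) We have $\mathbb E\|z\|^2/m_n^2\to1$. By Lemma B.1(i), $\operatorname{var}\|z\|^2=O(m_n^2/(1-\lambda)^2)=o(m_n^4)$. So $\|z\|^2/m_n^2\to_p1$. Since $\|v_p\|=O_p(\sqrt n)$, we also have $\|\bar y_p-z\|=o_p(m_n)$, and the first claim follows.

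$Z_n$ is a martingale sum with conditional variance $\|z\|^2/m_n^2$. By Lemma B.1(ii), the fourth moments of its terms sum to $O(1/n)$. The martingale central limit theorem (Hall and Heyde, 1980, Cor. 3.1) gives the second claim.

(ii) By (C.1), replacing $\bar y_{pt}$ with $x_{pt}$ changes the sum by $o_p(m_n)$. Split $v_{t+H}=\sum_j\Gamma_j\varepsilon_{t+H-j}$ at $j=H$.

The terms with $j\ge H$ contribute a quadratic form in $\boldsymbol\varepsilon$. Its mean is $O(n\rho^H)=O(\sqrt n)$, because the $\Psi_j$ are bounded. Its variance is $O(m_n^2\rho^{2H})$, by Lemma B.1(i). This contribution is therefore $o_p(m_n)$.

The remaining terms contribute $\sum_{j<H}\phi^{\mathsf T}\Gamma_jY_j$, where $Y_j=\sum_tx_{pt}\varepsilon_{t+H-j}$. Let $Y=\sum_tz_t\varepsilon_{t+H}$. All of these martingale sums have $L^2$ norm $O(m_n)$, uniformly in $j$. For fixed $j$,
$$
Y_j-Y=\sum_{t=1-j}^{n-H}\big(x_{p,t+j}\mathbf 1\{t+j\le n-H\}-z_t\big)\varepsilon_{t+H}.
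$$
Since $\sup_t\mathbb E(x_{p,t+j}-z_t)^2=O(1)$, this has second moment $O(n+(1-\lambda)^{-1})=o(m_n^2)$. As $\|\Gamma_j\|\le K_0\rho^j$, dominated convergence over $j$ completes the proof.

(iii) We have $z_{t+H}-\lambda^Hz_t=\sum_{j<H}\lambda^jL^{\mathsf T}\varepsilon_{t+H-j}$. Use the bound on the $Y_j$, together with (C.1). ∎

*Proof of Lemma C.3.* Both $\Delta$ and $\gamma$ are $O(s_n)$. By Lemma C.1, $(1-\lambda')/(1-\lambda)\to1$ and $(\lambda/\lambda')^H\to1$. Summing the geometric series and using (A.1),
$$
B(w):=\Phi(w)\{\Psi'(w)-\Psi(w)\}=\frac{\lambda^Hw^H}{1-\lambda'w}\,W(w)^{-1}\begin{bmatrix}\Delta\\\gamma w\end{bmatrix}L^{\mathsf T}. \tag{C.2}
$$
Thus $\|B\|_\infty=O(1/\{m_n(1-\lambda)\})\to0$.

(i) DGP1 and DGP2 are immediate, and DGP4 follows from $\Psi'=\Psi(I+B)$. The transitory responses change only for $j<H$, where
$$
\Gamma_j'-\Gamma_j=\lambda^j\{R-R'(\lambda/\lambda')^{H-j}\}L^{\mathsf T}.
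$$
Since $Hs_n\to0$ and $s_n\le C\sqrt{1-\lambda}\,(\rho/\lambda)^H$,
$$
\|\Gamma_j'-\Gamma_j\|_F\le C\lambda^js_n(1+H-j)\le C\sqrt{1-\lambda}\;\rho^j\,(\rho/\lambda)^{H-j}(1+H-j).
$$
This is $o(\rho^j)$ uniformly in $j$, which gives DGP3 and $\varpi'/\varpi\to1$. Finally $(\theta'-\theta)\log n=O(Hs_n)\to0$, so the two values of $s_n$ are asymptotically equal.

(ii) Let $B_0(w)=m_n^{-1}w^H(1-\lambda w)^{-1}gL^{\mathsf T}$. Then $Z_n=\boldsymbol\varepsilon^{\mathsf T}[B_0]_n\boldsymbol\varepsilon$ and $\|[B_0]_n\|_F\to1$. Write
$$
B(w)-uB_0(w)=\frac{w^H}{m_n(1-\lambda w)}\,\zeta_n(w)L^{\mathsf T}.
$$
The ratio $(1-\lambda w)/(1-\lambda'w)$ tends to one uniformly on the disc. By (C.2) and Lemmas A.4(i) and C.1, $\zeta_n$ is therefore uniformly bounded, and
$$
\lim_{\epsilon\downarrow0}\ \limsup_n\sup_{|w|\le1,\ |w-1|\le\epsilon}\|\zeta_n(w)\|=0 .
$$
Since the Poisson kernel concentrates at zero as $\lambda\to1$, Parseval's identity gives
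$$
\|[B-uB_0]_n\|_F^2\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\lambda^2}{|1-\lambda e^{\mathrm is}|^2}\,\|\zeta_n(e^{\mathrm is})\|^2\,\mathrm ds\to0 .
$$

Let $\tilde B=[B]_n(I+[B]_n)^{-1}$. This matrix is strictly lower triangular, with $\|\tilde B\|\to0$ and $\|\tilde B-u[B_0]_n\|_F\to0$. As $\det(I+[B]_n)=1$, the loglikelihood ratio is
$$
\tfrac12\|\boldsymbol\varepsilon\|^2-\tfrac12\|(I-\tilde B)\boldsymbol\varepsilon\|^2=\boldsymbol\varepsilon^{\mathsf T}\tilde B\boldsymbol\varepsilon-\tfrac12\|\tilde B\boldsymbol\varepsilon\|^2 .
$$
By Lemma B.1(i), the first term on the right is $uZ_n+o_p(1)$. Also $\|\tilde B\boldsymbol\varepsilon\|^2$ has mean tending to $u^2$, and variance at most $K_0\|\tilde B\|^2\|\tilde B\|_F^2\to0$. ∎

## D Proofs of theorems

*Proof of Theorem 3.1.* Let $N=E_1\Delta\Lambda^HE_2^{\mathsf T}$. Then $N^2=0$, and $\|N\|\le\nu\tau_H$ by (2.2). Define $P_\Delta$ by replacing $x_t$ with $x_t+Nx_{t-H}$, so that
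$$
\Psi'(w)=(I+Nw^H)\Psi(w),\qquad\Phi'(w)=\Phi(w)(I-Nw^H). \tag{D.1}
$$
Then $\Psi_j'=(R+E_1\Delta)\Lambda^jL^{\mathsf T}+\Gamma_j'$, where
$$
\Gamma_j'=\Gamma_j-E_1\Delta\Lambda^jL^{\mathsf T}\mathbf 1\{j<H\}+N\Gamma_{j-H}\mathbf 1\{j\ge H\}.
$$
This gives (i).

To check DGP3, consider the root sum of squares over $j\ge h$ of each of the last two terms. For the first it is at most $K_0\nu\tau_h$, by (2.2). For the second it is at most $K_0\nu\tau_H\tau_{\max(h-H,0)}\le K_0\nu\tau_h$, by ENV1 and monotonicity. Also $\|A+\Delta\|\le K_0+\nu$ and $\|\Phi'\|_\infty\le K_0(1+\nu)$. Hence $P_\Delta\in\mathscr P((1+2\nu)K_0)$.

For (ii), let $B=[\Phi]_n[w^HN\Psi]_n$, so that $[\Psi']_n=[\Psi]_n(I+B)$. Since $H\ge1$, $B$ is strictly lower triangular. The Kullback–Leibler divergence of $P_\Delta$ from $P$ is therefore $\|B\|_F^2/2$. Now $N\Psi_j=E_1\Delta\Lambda^{H+j}L^{\mathsf T}+N\Gamma_j$, so
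$$
\|B\|_F\le K_0\sqrt n\,\Big(\sum_{j<n}\|N\Psi_j\|_F^2\Big)^{1/2}\le2K_0^2\nu\sqrt n\,\tau_H\le2K_0^2\nu .
$$
Pinsker's inequality gives (ii).

Part (iii) follows from (D.1), since $\det(I-Nw^H)=1$ and $\Psi'_0=\Psi_0$. ∎

*Proof of Theorem 3.2.* (i) If $b\in\mathrm{QCS}$, then $b^{\mathsf T}y_t$ and $b^{\mathsf T}v_t$ differ by a linear trend, to which $|\cdot|_\ell$ is invariant. Apply Lemma B.2(ii).

(ii) Take $\ell$ from Lemma B.4. Work on the events of that lemma and of Lemma B.2(ii), each with failure probability $\eta/4$. Since $\sqrt n\,\tau_{h_i}\le2^i$ and $d_\ell$ is bounded, both $\mathrm{cv}_{i\ell}(\alpha)$ and $\mathrm{cv}_{i\ell}(\eta/4)$ are at most $C2^i$.

For $b\in\mathbb R^p$, let $\delta=R^{\mathsf T}b$. Up to a linear trend,
$$
b^{\mathsf T}y_{t+h_i}=\delta^{\mathsf T}\Lambda^{h_i}z_t+\delta^{\mathsf T}e_t^{(i)}+b^{\mathsf T}v_{t+h_i},\qquad e_t^{(i)}:=\sum_{j<h_i}\Lambda^jL^{\mathsf T}\varepsilon_{t+h_i-j}.
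$$
The two lemmas and the triangle inequality give, for all $b$ and $i$,
$$
c\sqrt n\,V_{h_i}(\delta)\le C2^i\{\mathcal S_n(b)+\|b\|\}+|\delta^{\mathsf T}e^{(i)}|_\ell . \tag{D.2}
$$

It remains to control the last term uniformly in $\delta$. By Auerbach's lemma, $\mathbb R^q$ has a nonrandom basis $\delta_1,\dots,\delta_q$ with $M(\delta_s)=1$, in which every coordinate of any $\delta$ is at most $M(\delta)$ in modulus. Put
$$
Y=(1+d_\ell)^{-1}\sum_i2^{-i}\sum_{s\le q}|\delta_s^{\mathsf T}e^{(i)}|_\ell ,
$$
with $Y=0$ if $\ell$ is inadmissible. By Lemma B.2(i), $\mathbb EY\le2qK$. Outside a further event of probability $\eta/4$, we therefore have $|\delta^{\mathsf T}e^{(i)}|_\ell\le C2^iM(\delta)$ for all $\delta$ and $i$.

Substituting in (D.2) and applying both parts of Lemma A.3,
$$
\mathcal N_n(\delta^{\mathsf T})\le C_*\{\mathcal S_n(b)+\|b\|+C_m\|\delta\|+\omega_m\mathcal N_n(\delta^{\mathsf T})\},
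$$
where $C_*$ does not depend on $m$. By ENV2 we may choose $m$ with $C_*\omega_m\le1/2$. Since $\|\delta\|\le(1+K)\|b\|$, this proves (3.2).

If $b$ is a column of $\beta(A')$ and $\|A'\|\le K$, then $\|b\|\le1+K$, and $b^{\mathsf T}R$ is the corresponding row of $A-A'$. The first bound in (3.3) follows.

For the second, apply (i) at level $\alpha'=\min\{\alpha,\eta/4\}$, and note that $\mathrm{cv}_{i\ell}(\alpha')\le(\alpha/\alpha')^{1/2}\mathrm{cv}_{i\ell}(\alpha)$ for all $i$ and $\ell$. Outside an event of probability $\eta/4$, the criterion defining $\hat A_n$ is at most $(1+K)(\alpha/\alpha')^{1/2}$ at $A$, and hence also at $\hat A_n$. Now apply (3.2). ∎

*Proof of Corollary 3.1.* Write $l=|\lambda|$. Since $\sum_{j<n}l^{2j}\asymp\min\{n,(1-l)^{-1}\}$,
$$
r_n(\lambda)\asymp\sigma_n(\lambda)\sqrt n\,\min_{h\le H}\tau_hl^{-h}.
$$

(i) The minimum is attained at $H$, and equals $\tau_H^{1-\theta}\asymp n^{-(1-\theta)/2}$.

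(ii) The minimum is at least $\tau_H\ge cn^{-1/2}$. It is also at least $c(1-l)^\kappa$, because $l^{-h}\ge e^{(1-l)h}\ge c\{(1-l)(1+h)\}^\kappa$. Conversely, at $h=\min\{H,\lfloor(1-l)^{-1}\rfloor\}$ we have $l^{-h}\le4$ and $\tau_h\le n^{-1/2}+(1-l)^\kappa$.

(iii) Use $\|\Delta\Lambda^j\|_F^2=\sum_s|\lambda_s|^{2j}\|\Delta e_s\|^2$ in (2.2). ∎

*Proof of Corollary 3.2.* Here $n^\theta\to\infty$. Take $\|\Delta\|=\sigma_n(\lambda_n)n^{\theta/4}$. Under $P_n$, the confidence set contains $A+\Delta$ with probability tending to zero. By Corollary 3.1(i), $\mathcal N_n(\Delta)\asymp n^{-\theta/4}\to0$. By Theorem 3.1, that probability therefore also tends to zero under $P_\Delta$, which is a VAR of the stated kind with coefficient $A+\Delta$. ∎

*Proof of Theorem 3.3.* (i) Because $\bar y_{pt}$ is orthogonal to linear trends, Lemma C.2 gives
$$
\hat a_n-a=\frac{\sum\bar y_{pt}\,b^{\mathsf T}v_{t+H}}{\sum\bar y_{pt}(z_{t+H}+v_{p,t+H})}=\frac{\varpi m_n\{Z_n+o_p(1)\}}{\lambda^Hm_n^2\{1+o_p(1)\}+O_p(Hm_n)} .
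$$
By Lemma C.1, this equals $s_n\{Z_n+o_p(1)\}$.

(ii) Membership of $\mathscr P(K)$ and the likelihood expansion are given by Lemma C.3. The last claim follows by applying (i) to the sequence $P_{n,u}$, using Lemma C.3(i). ∎
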